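# Sliding, parameter drift and phantom optima in continuous analogues for PDE-constrained inverse problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The parameters of a steady-state model can be estimated by integrating a coupled ODE–PDE system that combines gradient descent with a retraction to the steady-state manifold. For a large retraction factor $\lambda$, this continuous analogue is expected to equilibrate the state at frozen parameters before it starts to optimize. We ask whether it does so when the equilibration passes a state with singular Jacobian. For smooth semilinear models and nondegenerate crossings, one sign decides. Either the state passes, or it is captured at a distance of order $\lambda^{-1/2}$ from the singular set and slides along it. If the sliding ends in a stable rest point, a further phase appears: in a time of order $\lambda^{-1/2}$, the parameters travel a distance of order one, along a path that does not depend on the objective function. We derive the limit equations with $O(\lambda^{-1/2})$ error bounds. For one parameter and under explicit stability conditions, we prove that the flow comes to rest at an infeasible point. This happens for a Monod growth model with fast diffusion, a globally stable positive steady state and a convex quadratic reduced objective, on an open set of initial data that is independent of the large retraction factor.

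## 1. Introduction

Many inverse problems ask for parameters $\theta$ that minimize an objective function $J(\theta,u)$ subject to a steady-state equation $C(\theta,u)=0$. Boiger, Fiedler, Hasenauer and Kaltenbacher [1], building on work for ODE models [2,3], proposed to solve such problems by integrating

$$
\frac{d\theta}{dr}=g(\theta,u),\qquad \frac{du}{dr}=S(\theta,u)\,g(\theta,u)+\lambda C(\theta,u). \tag{1}
$$

Here $S=-C_u^{-1}C_\theta$ is the sensitivity, $g$ is a descent direction and $\lambda>0$ is the retraction factor. The initial state need not be feasible.

The available theory is set in regions where $C_u$ is invertible. Local stability for large $\lambda$ is established in [2] by singular perturbation and in [1] under a monotonicity assumption. In finite dimensions, Picallo, Bolognani and Dörfler [4] removed the need for time-scale separation and proved convergence in contraction regions. Far from the optimum, the behaviour is described informally [1, Figure 1], [2, Section 4.4]: for $\lambda\gg1$ the state first equilibrates at the initial parameter, and the objective is then minimized along the steady-state manifold. The possibility of a singular $C_u$ is noted in [2] and handled by a pseudoinverse.

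In nonlinear models, the equilibration is often forced to cross the set $\Sigma$ on which $C_u$ is singular (Remark 6.1). Near $\Sigma$ the term $Sg$ is unbounded, so a large $\lambda$ need not dominate it. This raises the question that we study: *what is the limit of (1) as $\lambda\to\infty$ when the equilibration meets $\Sigma$?*

We answer it for semilinear models, the gradient direction and nondegenerate crossings.

- A single sign makes $\Sigma$ either transparent or opaque. In the opaque case the state slides along $\Sigma$, however large $\lambda$ is (Theorem 4.1). For least squares, opacity typically holds on a half-space of data.
- If the sliding ends in a stable rest point, the parameters drift on the intermediate time scale $\lambda^{-1/2}$. The objective function sets the speed of the drift but not its path (Theorem 4.2).
- For one parameter and under Assumption 5.1, the drift ends at an infeasible point at which the flow stops. We call it a phantom optimum (Theorem 5.1).

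These results concern states outside the neighbourhood treated in [1] and do not contradict the local theorem there.

Singular Jacobians are known to disturb other methods. They produce extraneous singularities of Newton flows [5] and false convergence of Newton iterations with line search [6]. Eigenvalue crossings can attract saddle search dynamics [7], and sliding along a fold has been found in feedback linearization [8]. Our sliding equation has the form familiar from discontinuous systems [9], although it arises here from a pole of second order. To our knowledge, the capture criterion, the drift law and the resulting attractors of (1) have not been described before.

Sections 2 and 3 fix the setting and expand (1) near $\Sigma$. Section 4 contains the limit theorems, and Section 5 treats phantom optima. Section 6 examines the assumptions and gives a descent direction that avoids capture. Section 7 applies the results to a growth model.

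## 2. Mathematical model and parameter estimation problem

Let $-A$ generate a compact analytic $C_0$-semigroup on a real Banach space $X$, and let $V=\operatorname{dom}A$ carry the graph norm. Let $O\subseteq\mathbb R^n\times X$ be open, and give $O_V=O\cap(\mathbb R^n\times V)$ the topology of $\mathbb R^n\times V$. We write $z=(\theta,u)$ and consider

$$
\min_{\theta,u}J(\theta,u)\quad\text{s.t.}\quad 0=C(\theta,u):=-Au+f(\theta,u).
$$

**Assumption 2.1:** *The maps $f:O\to X$ and $J:O\to\mathbb R$ are $C^\infty$, and $f$ restricts to a $C^\infty$ map $O_V\to V$.*

This assumption is in force throughout. It covers smooth ODE models. It also covers reaction–diffusion systems on smooth bounded domains with no-flux boundary conditions and smooth kinetics $f(\theta,u)$. For these, $X$ is the space of continuous functions [10], and the last requirement follows from the chain rule because $V$ embeds into $C^1$.

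We set

$$
L=C_u=-A+f_u\in\mathcal L(V,X),\qquad \Sigma=\{z\in O: L(z)\text{ is not invertible}\}.
$$

Off $\Sigma$ we use the sensitivity and the gradient direction of [1],

$$
S=-L^{-1}f_\theta,\qquad g=-\nabla_\theta J-S^*J_u .
$$

## 3. The continuous analogue near the singular set

### 3.1. Solutions

Put $\varepsilon=\lambda^{-1/2}$ and $t=\lambda r$. A dot denotes $d/dt$. Then (1) reads

$$
\dot z=Z(z)+\varepsilon^2F(z),\qquad Z=(0,C),\quad F=(g,Sg),\qquad z(0)=(\theta_0,u_0)\in O_V\setminus\Sigma. \tag{2}
$$

A *solution* is a continuous curve in $O_V$ that meets $\Sigma$ at finitely many times, along which $F$ is integrable in $\mathbb R^n\times V$, and that satisfies the variation-of-constants formula. Off $\Sigma$, solutions are locally unique and $C^1$ into $\mathbb R^n\times X$.

The *relaxation* $\bar u$ solves $\dot{\bar u}=C(\theta_0,\bar u)$ with $\bar u(0)=u_0$. It is $C^1$ into $V$ for $t>0$ [11].

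We repeatedly use the following form of Gronwall's inequality. Consider a semilinear equation whose nonlinearity is smooth into $\mathbb R^n\times V$, and a solution on a compact time interval. A small change of the initial value and a small forcing in $L^1(\mathbb R^n\times V)$ change this solution uniformly by at most a constant times their size.

The constants $c,K>0$ may change from line to line and do not depend on $\lambda$. Unless stated otherwise, remainders are measured in $\mathbb R^n\times V$.

### 3.2. Transparent and opaque points

Suppose that $0$ is an algebraically simple eigenvalue of $L$ at a point of $\Sigma\cap O_V$. By perturbation theory [12], the eigenvalue $\mu$, an eigenvector $\phi\in V$ and a left eigenvector $\psi\in X^*$ depend smoothly on $z$ in a neighbourhood in $O$. There $\Sigma=\{\mu=0\}$.

We call the point a *fold point* if $\mu_u\phi\ne0$, and we then normalize

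$$
\mu_u\phi=1,\qquad \psi\phi=1 .
$$

This determines $\phi$ and $\psi$ uniquely, so they are defined near any compact set of fold points. We have $L^{-1}=\mu^{-1}\phi\psi+R$, where $R$ is smooth with values in $\mathcal L(X,V)$.

Three quantities govern the dynamics:

$$
a=(\psi f_{\theta_i})_{i=1}^n\in\mathbb R^n,\qquad b=J_u\phi,\qquad \nu=\mu_uC .
$$

The number $\nu$ is the speed at which the relaxation changes $\mu$. Only $b$ depends on the objective function.

**Definition 3.1:** A fold point is *regular* if $a\neq0$ and $\nu\ne0$. A regular point is *transparent* if $b\nu<0$ and *opaque* if $b\nu>0$.

Near a regular point we put

$$
m=-\operatorname{sign}(\nu)\,\mu,\qquad \eta=\varepsilon/|\mu| .
$$

The relaxation crosses $\Sigma$ from $m>0$ to $m<0$. We always work where $|\mu|\le1$, so that $\varepsilon\le\eta$.

From $S=-\mu^{-1}\phi\,a^{\mathrm T}-Rf_\theta$ we obtain

$$
g=\mu^{-1}ba+O(1),\qquad Sg=-\mu^{-2}|a|^2b\,\phi+O(|\mu|^{-1}).
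$$

Hence $\|\varepsilon^2F\|\le K\eta^2$, and

$$
\begin{aligned}
\dot\theta&=\varepsilon^2\mu^{-1}ba+O(\varepsilon^2),\\
\dot u&=C-\eta^2|a|^2b\,\phi+O(\varepsilon\eta),\\
\dot\mu&=\nu-\eta^2|a|^2b+O(\varepsilon\eta).
\end{aligned} \tag{3}
$$

In particular,

$$
\dot m=-|\nu|+\operatorname{sign}(b\nu)\,|a|^2|b|\,\eta^2+O(\varepsilon\eta). \tag{4}
$$

### 3.3. Sliding equation and rest points

The *sliding equation* is

$$
\dot u=G(\theta,u):=C(\theta,u)-\nu(\theta,u)\,\phi(\theta,u),\qquad\theta\text{ fixed}. \tag{5}
$$

It does not involve $J$. Since $\mu_uG=0$, it leaves $\Sigma$ invariant.

A *rest point* is a regular point with $G=0$. At such a point $C=\nu\phi\neq0$, so rest points are infeasible. The linearization $\mathcal G=G_u$ at a rest point is a perturbation of $-A$ by a bounded operator on $V$, and $\mu_u\mathcal G=0$. Its semigroup therefore preserves $V_0=V\cap\ker\mu_u$. The rest point is *stable* if this semigroup decays exponentially on $V_0$.

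It is convenient to use $\hat G=G-\mu\phi$ as well. Since $\mu_u\hat G=-\mu$, the zeros of $\hat G$ near a regular point are exactly the rest points. At a stable rest point, $\hat G_u=\mathcal G-\phi\mu_u$ agrees with $\mathcal G$ on $V_0$ and induces multiplication by $-1$ on $V/V_0$. It therefore generates an exponentially stable semigroup and is invertible from $V$ to $X$. By the implicit function theorem, stable rest points form smooth branches $(\theta,U(\theta))$.

## 4. Capture, sliding and parameter drift

### 4.1. Times of order $\lambda^{-1}$

**Theorem 4.1:** *Let $T>0$ and assume one of the following.*

*(a) The relaxation exists on $[0,T]$ and meets $\Sigma$ only at transparent points. Put $\hat u=\bar u$.*

*(b) The relaxation meets $\Sigma$ at an opaque point at a time $t_0<T$, and earlier only at transparent points. Let $\hat u$ equal $\bar u$ on $[0,t_0]$ and solve (5) afterwards. Assume that $\hat u$ exists up to $T$ and that $(\theta_0,\hat u(t))$ is opaque for $t_0\le t\le T$.*

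*Then, for all large $\lambda$, system (2) has a solution on $[0,T]$, and every solution satisfies*

$$
|\theta(t)-\theta_0|+\|u(t)-\hat u(t)\|_V\le K\varepsilon,\qquad0\le t\le T. \tag{6}
$$

*In case (b) there is $t_\varepsilon=t_0+O(\varepsilon)$ such that $\varepsilon/K\le m\le K\varepsilon$ on $[t_\varepsilon,T]$. If the relaxation meets no transparent point on the way, the solution is unique and never touches $\Sigma$.*

**Proof:** The crossing times of the relaxation are isolated because $\nu\ne0$. Away from them, the forcing $\varepsilon^2F$ is $O(\varepsilon^2)$. By Gronwall's inequality it suffices to consider a short interval $[t_0-\delta,t_0+\delta]$ around one crossing time, with an error $O(\varepsilon)$ at its beginning.

We work in a neighbourhood $\mathcal N\subseteq O_V$ of the crossing point on which $|a|$, $|b|$ and $|\nu|$ are bounded above and below. In the opaque case, $\mathcal N$ is a neighbourhood of the whole sliding arc. The estimates below hold as long as $z\in\mathcal N$, and for small $\varepsilon$ they show that $z$ does not leave $\mathcal N$.

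*Transparent crossing.* By (4), $\dot m\le-c(1+\eta^2)$ on both sides of $\Sigma$. Therefore

$$
\int\eta^2\,dt\le\frac1c\int_{\mathbb R}\frac{\varepsilon^2}{\varepsilon^2+m^2}\,dm=\frac{\pi\varepsilon}c .
$$

The forcing is thus $O(\varepsilon)$ in $L^1$, which gives (6) for every solution. It also shows that the solution reaches $\Sigma$ at some time $t_*$, with a limit in $\mathbb R^n\times V$.

To continue it, restart at time $t_*$ from points $z_j\to z(t_*)$ with $m(z_j)<0$. These solutions exist up to $t_0+\delta$ by the same estimate, and they satisfy $|m|^3\ge3c\varepsilon^2(t-t_*)$. For fixed $\varepsilon$, their forcings are dominated by a multiple of $(t-t_*)^{-2/3}$. Since the semigroup is compact on $V$, a subsequence converges uniformly. By dominated convergence, the limit is a solution.

*Capture.* In the opaque case, (4) provides constants $0<\eta_-<\eta_+$ such that, for $m>0$ and small $\varepsilon$,

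$$
\dot m\le-c\quad\text{if }\eta\le\eta_-,\qquad\dot m\ge c\quad\text{if }\eta\ge\eta_+. \tag{7}
$$

Let $t_\varepsilon$ be the first time at which $\eta=\eta_-$. Before that time,

$$
\int\eta^2\,dt\le\frac1c\int_{\varepsilon/\eta_-}^\infty\frac{\varepsilon^2}{m^2}\,dm=O(\varepsilon),
$$

so $z$ is $O(\varepsilon)$-close to the relaxation. The relaxation crosses $\Sigma$ transversally, and hence $t_\varepsilon=t_0+O(\varepsilon)$. By (7), the solution then remains in the strip $\eta_-\le\eta\le\eta_+$.

*Sliding.* In this strip, $\mu=O(\varepsilon)$, $\dot\theta=O(\varepsilon)$, and $\dot z$ is bounded in $\mathbb R^n\times X$. Put $v=u-\mu\phi$. The two terms in (3) that contain $\eta^2$ cancel in $\dot u-\dot\mu\phi$, so

$$
\dot v=\dot u-\dot\mu\,\phi-\mu\,\phi'(z)\dot z=G(\theta,u)+O(\varepsilon).
$$

Moreover, $A\phi=f_u\phi-\mu\phi$ is bounded in $V$. Replacing $u$ by $v$ in $G$ therefore costs only $O(\varepsilon)$, and

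$$
\dot v=G(\theta,v)+O(\varepsilon)=\hat G(\theta,v)+O(\varepsilon). \tag{8}
$$

We have $A\bar u(t_0)=f-\dot{\bar u}(t_0)\in V$, so $\hat u$ is Lipschitz into $V$ near $t_0$ and on $[t_0,T]$. The time shift $t_\varepsilon-t_0$ thus also costs $O(\varepsilon)$. Gronwall's inequality applied to (8) yields (6). ∎

**Remark 4.1:** At an opaque point the relaxation leaves $\Sigma$, whereas $\hat u$ stays on it. Suppose that every crossing in $(0,T)$ is transparent or opaque. Then the continuous analogue follows the relaxation on $[0,T]$, as $\lambda\to\infty$, if and only if none is opaque (we take $(\theta_0,\bar u(T))\notin\Sigma$). Redefining $S$ on $\Sigma$, for instance by a pseudoinverse, cannot release a captured solution, because that solution keeps a positive distance from $\Sigma$.

### 4.2. Times of order $\lambda^{-1/2}$

**Assumption 4.1:** *Case (b) of Theorem 4.1 holds for every $T>t_0$, and $\hat u(t)\to U(\theta_0)$ in $V$ as $t\to\infty$. Here $U$ is a smooth branch of stable rest points over an open set $\mathcal P\ni\theta_0$, and $(\theta_0,U(\theta_0))$ is opaque.*

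We introduce the time $\tau=\varepsilon t=\sqrt\lambda\,r$ and the *drift equation*

$$
\frac{d\Theta}{d\tau}=-\sqrt{b\nu}\;\frac a{|a|},\qquad\Theta(0)=\theta_0, \tag{9}
$$

with all coefficients evaluated at $(\Theta,U(\Theta))$.

**Theorem 4.2:** *Let Assumption 4.1 hold, and let $\Theta$ solve (9) on $[0,\tau_1]$ with $\Theta\in\mathcal P$ and $b\nu>0$. Then there is $\omega_0>0$ such that, for all large $\lambda$, every solution of (2) extends to $0\le\tau\le\tau_1$ and satisfies there*

$$
|\theta-\Theta(\tau)|\le K\varepsilon,\qquad\|u-U(\Theta(\tau))\|_V\le K(\varepsilon+e^{-\omega_0t}).
$$

*On each interval $[\tau_0,\tau_1]$ with $\tau_0>0$,*

$$
m=\varepsilon\,|a|\sqrt{b/\nu}\,\bigl(1+O(\varepsilon)\bigr), \tag{10}
$$

*with the coefficients evaluated at $(\Theta,U(\Theta))$.*

**Proof:** Choose a compact neighbourhood $\mathcal K\subset\mathcal P$ of $\Theta([0,\tau_1])$ on which $b\nu>0$. Near the graph of $U$ over $\mathcal K$, the bounds (7) and equation (8) hold, after enlarging the strip if necessary. We argue as long as $\theta\in\mathcal K$.

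*The state follows the branch.* Consider $\dot v=\hat G(\theta,v)$ with frozen $\theta\in\mathcal K$. By linearized stability and compactness, there are $T_0,\delta>0$ such that its time-$T_0$ map halves the distance to $U(\theta)$ whenever this distance is at most $\delta$. At intermediate times the distance grows at most by a fixed factor.

By Theorem 4.1 we can fix $T>t_0$ such that $\|v-U(\theta)\|_V<\delta$ at time $T$. Let $d_j$ be this distance at time $T+jT_0$. Equation (8) and $\dot\theta=O(\varepsilon)$ give $d_{j+1}\le d_j/2+K\varepsilon$. Consequently

$$
\|u-U(\theta)\|_V\le K\sigma(t),\qquad\sigma(t):=\varepsilon+e^{-\omega_0t}. \tag{11}
$$

*The distance to $\Sigma$ adjusts.* Let $\eta_*(\theta)=|a|^{-1}\sqrt{\nu/b}$, evaluated at $(\theta,U(\theta))$. By (4) and (11),

$$
\dot m=|a|^2|b|(\eta^2-\eta_*^2)+O(\sigma).
$$

Since $\varepsilon\dot\eta=-\eta^2\dot m$ and $\dot\eta_*=O(\varepsilon)$, it follows that

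$$
\varepsilon\frac d{dt}(\eta-\eta_*)=-\eta^2|a|^2|b|(\eta+\eta_*)\,(\eta-\eta_*)+O(\sigma).
$$

The factor multiplying $-(\eta-\eta_*)$ is bounded below by a positive constant. Hence $\eta-\eta_*=O(\sigma)$ for $t\ge T$.

*The parameters drift.* The first line of (3) reads $\dot\theta=-\varepsilon|b|\eta\,a+O(\varepsilon^2)$. Thus

$$
\frac{d\theta}{d\tau}=-\sqrt{b\nu}\,\frac a{|a|}\bigg|_{(\theta,U(\theta))}+O\bigl(\varepsilon+e^{-\omega_0\tau/\varepsilon}\bigr).
$$

The remainder has integral $O(\varepsilon)$, and $\theta=\theta_0+O(\varepsilon)$ for $t\le T$. Gronwall's inequality gives $\theta=\Theta+O(\varepsilon)$. In particular, $\theta$ stays in $\mathcal K$ up to $\tau_1$. The remaining claims follow from (11) and $m=\varepsilon/\eta$. ∎

**Remark 4.2:** The hypotheses of both theorems are open conditions on $(\theta_0,u_0)\in\mathbb R^n\times V$. The proofs use only bounds on neighbourhoods of compact reference curves. Hence $K$ and the lower bound on $\lambda$ are locally uniform in the initial data.

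**Remark 4.3:** The direction $-a/|a|$ depends only on the model. The objective function determines how fast this path is traversed and where the drift ends.

If $L$ is symmetric for a continuous inner product on $X$, then $C=\nu\phi$ and $L\phi=0$ give

$$
\nabla_\theta\tfrac12\|C(\theta,U(\theta))\|^2=\nu\|\phi\|^2a .
$$

The drift is then a time change of steepest descent of the residual if $\nu>0$, and of steepest *ascent* of the residual if $\nu<0$.

## 5. Convergence to a phantom optimum

The drift stops where $b$ vanishes. We now show that the solution can stay there for all time. In this section $n=1$, and $z^\circ=(\theta^\circ,U(\theta^\circ))$ is a stable rest point with $b=0$. A superscript $\circ$ denotes evaluation at $z^\circ$, and $\mathcal G$ and $V_0$ refer to this point.

### 5.1. Normal form

The vector field $\mu(1,S)=(\mu,-a\phi-\mu Rf_\theta)$ extends smoothly across $\Sigma$. The function $\alpha=\mu'(z)[\mu(1,S)]$ equals $-a$ on $\Sigma$. Near $z^\circ$ we can therefore define

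$$
Y=\frac\mu\alpha(1,S).
$$

We write $Yh=h'(z)Y$ for the derivative of a function $h$ along $Y$. The field $Y$ is smooth from a neighbourhood in $\mathbb R\times X$ into $\mathbb R\times V$, and

$$
Y\mu=1,\qquad YC=0,\qquad Y=(0,\phi)\ \text{ on }\Sigma .
$$

Since $g=-J'(z)(1,S)$, system (2) is exactly

$$
\dot z=Z-\varepsilon^2\frac{\alpha^2}{\mu^2}(YJ)\,Y. \tag{12}
$$

Let $\Phi_s$ be the flow of $Y$. We project onto $\Sigma$ along this flow by $\zeta=\Pi(z):=\Phi_{-\mu(z)}(z)$. Then $(\zeta,\mu)$ are local coordinates on $O_V$.

**Lemma 5.1:** *Along solutions of (12),*

$$
\dot\zeta=(0,G(\zeta))+\mu W_1(\zeta,\mu),
$$

*where $W_1$ is smooth into $\mathbb R\times V$ and independent of $\lambda$. Moreover,*

$$
W_1(z^\circ,0)=\frac{\nu^\circ}{a^\circ}\bigl(1,U'(\theta^\circ)\bigr)+(0,e)\quad\text{for some }e\in V_0 .
$$

**Proof:** Since $\Pi'Y=0$, we have $\dot\zeta=\Pi'(z)Z(z)=:W(\zeta,\mu)$. The map $\Pi-\mathrm{id}$ is an integral of $Y$, so it is smooth from $\mathbb R\times X$ into $\mathbb R\times V$. Also $Z(z)=Z(\zeta)$, because $YC=0$. Hence $W-Z(\zeta)$ is smooth into $\mathbb R\times V$. On $\Sigma$ we have $\Pi'=I-Y\mu'$, so $W(\zeta,0)=(0,G(\zeta))$. This proves the first claim.

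At $z=\Phi_s(z^\circ)$ we have $Z=(0,\nu^\circ\phi^\circ)$. Differentiate $C\circ\Pi=C$ in this direction and apply $\psi^\circ$. The parameter component $W^\theta$ of $W$ then satisfies

$$
a^\circ W^\theta(z^\circ,s)=\nu^\circ\psi^\circ L(z)\phi^\circ=\nu^\circ s+O(s^2),
$$

by the first-order perturbation formula for the eigenvalue $\mu(z)=s$. Finally, both $W_1(z^\circ,0)$ and $(1,U')$ are tangent to $\Sigma$, so $e\in V_0$. ∎

### 5.2. Convergence

Choose $\omega>0$ and an equivalent norm $|\cdot|$ on $V_0$ with $|e^{t\mathcal G}q|\le e^{-\omega t}|q|$. Put

$$
k=Y(YJ)(z^\circ),\qquad
\gamma=\frac{\nu^\circ}{a^\circ}\,\frac d{d\theta}b(\theta,U(\theta))\Big|_{\theta^\circ},\qquad
p=b_u(z^\circ)|_{V_0}.
$$

**Assumption 5.1:** *We have $k>0$, $\gamma>0$ and $2\gamma+8|p|\,|e|<k\omega$.*

Since $YJ=b$ on $\Sigma$, the conditions $b^\circ=0$ and $k>0$ make $z^\circ$ a strict local minimizer of $J$ on the wrong level set $\{C=\nu^\circ\phi^\circ\}$. We call $z^\circ$ a *phantom optimum*.

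**Theorem 5.1:** *Let $n=1$ and let Assumption 5.1 hold.*

*(a) For every $\lambda>0$ there is a nonempty open set $\mathcal R_\lambda\subset O_V$ with the following property. Solutions starting in $\mathcal R_\lambda$ exist for all time, never touch $\Sigma$ and converge exponentially to $z^\circ$. Along them the right-hand side of (1) tends to zero in $\mathbb R\times X$, whereas $C\to\nu^\circ\phi^\circ\ne0$.*

*(b) Let Assumption 4.1 hold with a branch $U$ that extends to $z^\circ$ and is opaque between $\theta_0$ and $\theta^\circ$. Then, for all large $\lambda$, every solution of (2) enters $\mathcal R_\lambda$ at a time $r=O(\lambda^{-1/2})$. The lower bound on $\lambda$ is locally uniform in $(\theta_0,u_0)$.*

**Proof:** *Coordinates.* Write $\zeta=(\vartheta,U(\vartheta)+d)$ and set

$$
x=\operatorname{sign}(\nu)\,b(\vartheta,U(\vartheta)),\qquad
q=d-(\mu_u^\circ d)\phi^\circ\in V_0,\qquad
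\beta=\operatorname{sign}(\nu)\,YJ(z).
$$

Since $\gamma\neq0$, the triple $(x,q,m)$ is a system of local coordinates. Both $\zeta$ and $(\vartheta,U(\vartheta))$ lie on $\Sigma$, so $d=q+o(|q|)\phi^\circ$. We also have $\mu_u^\circ\mathcal G=0$ and $\mathcal G\phi^\circ\in V$. Lemma 5.1 and (12) now give, for $m>0$,

$$
\begin{aligned}
\dot x&=-(\gamma+o(1))\,m,\\
\dot q&=\mathcal Gq+\mu e+o(|q|+m),\\
\dot m&=-|\nu|+\varepsilon^2\alpha^2\beta/m^2,\\
\beta&=x+\operatorname{sign}(\nu)\,pq-km+o(|x|+|q|+m).
\end{aligned} \tag{13}
$$

The $o$-terms refer to $z\to z^\circ$ and do not depend on $\lambda$.

*An invariant region.* Put $\rho=\varepsilon^2(a^\circ)^2/|\nu^\circ|$. For $x>0$, let $M(x)$ be the positive root of

$$
kM+M^2/\rho=x .
$$

The function $M$ is concave, and $M\le x/k$, $M^2\le\rho x$ and $0<M'\le1/k$. By Assumption 5.1 there is $\kappa>0$ with

$$
\kappa(\omega-2\gamma/k)>2|e|,\qquad\kappa|p|\le k/4 .
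$$

Define

$$
\mathcal R_\lambda=\{0<x<\bar x,\ \ M/2<m<2M,\ \ |q|<\kappa M\}.
$$

In this set $m$ and $|q|$ are $O(x)$, uniformly in $\lambda$. We can therefore make all $o$-terms small by choosing $\bar x$ small, independently of $\lambda$. On the closure of $\mathcal R_\lambda$ we have $|pq|\le x/4$, and for $x>0$

$$
\frac{m^2}{\rho|\nu|}\,\dot m=x+\operatorname{sign}(\nu)\,pq-km-\frac{m^2}\rho+o(x). \tag{14}
$$

We check that solutions cannot leave $\mathcal R_\lambda$.

- At $m=M/2$, the right-hand side of (14) is at least $x/4+o(x)>0$. Thus $m$ increases, while $M$ decreases.
- At $m=2M$, it is at most $-3x/4+o(x)\le-x/2$. Thus $\dot m\le-|\nu|\rho x/(8M^2)\le-|\nu|/8$, while $\dot M=O(\bar x)$.
- Whenever $M/2\le m\le2M$ and $z$ is close to $z^\circ$, we have $-\dot M/M\le2\gamma/k+o(1)$. The variation-of-constants formula for $q$ then bounds the upper right derivative:

$$
\frac{d^+}{dt}\frac{|q|}M\le-\Bigl(\omega-\frac{2\gamma}k+o(1)\Bigr)\frac{|q|}M+2|e|+o(1). \tag{15}
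$$

By the choice of $\kappa$, inequality (15) preserves $|q|<\kappa M$. Finally,

$$
-\frac{4\gamma}k\,x\le\dot x\le-\frac\gamma4M(x)\le-\frac{\gamma M(\bar x)}{4\bar x}\,x .
$$

So $x$ and $m$ remain positive on finite time intervals, the solution exists globally, and $(x,q,m)\to0$ exponentially.

*The velocity vanishes.* Let $\ell=\varepsilon^2\alpha^2\beta/m^2$. Then $\dot z=Z-\operatorname{sign}(\nu)\ell Y$ and $\dot m=\ell-|\nu|$. As $t\to\infty$ we have $Z\to\nu^\circ Y^\circ$ in $\mathbb R\times X$, and therefore

$$
\dot\beta=k(|\nu^\circ|-\ell)+o(1)(1+|\ell|).
$$

Fix $\lambda$ and $\delta\in(0,1)$, and set $E_\pm=\beta-(1\pm\delta)m^2/\rho$. At late times, $E_+\ge0$ implies $\ell\ge(1+\delta/2)|\nu^\circ|$. Then $\dot m>0$ and $\dot\beta\le-c_\delta<0$, so $\dot E_+\le-c_\delta$. In the same way, $E_-\le0$ implies $\dot E_-\ge c_\delta$. Thus eventually $E_+<0<E_-$. Since $\delta$ is arbitrary, $\ell\to|\nu^\circ|$ and $\dot z\to0$. This proves (a).

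*Entry into the region.* Along the branch, $a$ has constant sign. Since $\gamma>0$, the drift (9) moves towards $\theta^\circ$ from the opaque side. Choose a small $x_1<\bar x$, and apply Theorem 4.2 up to the time at which $x(\Theta)=x_1/2$.

On the interval where $x_1/2\le x(\Theta)\le x_1$, we have $q=O(\varepsilon)$ and $M^2=\rho x(1+O(\varepsilon))$. By (10), $m^2/(\rho x)$ is arbitrarily close to $1$ if first $x_1$ and then $\varepsilon$ is small. Hence $M/2<m<2M$, and $|q|/M$ is bounded uniformly in $\varepsilon$.

This interval has length of order $1/\varepsilon$ in the time $t$. By (15), $|q|/M<\kappa$ at its end, so the solution lies in $\mathcal R_\lambda$. Local uniformity follows from Remark 4.2. ∎

## 6. Discussion of the assumptions

**Remark 6.1 (Crossings of $\Sigma$):** Uniform monotonicity [1, Assumption 5.3] excludes $\Sigma$ from the region in which it holds. Global stability of the steady state does not exclude it. Off $\Sigma$, the number of positive real eigenvalues of $L$, counted with multiplicity, has locally constant parity. If this number is odd at the initial state and the relaxation converges to a linearly stable steady state, then the relaxation must meet $\Sigma$. A typical case is a start near a trivial state with one unstable mode.

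**Remark 6.2 (Opacity):** Let $J=\frac12\|Bu-y\|^2+\mathcal J(\theta)$, where $B$ is a bounded linear map from $X$ into a Hilbert space. The crossing point, $\phi$ and $\nu$ do not depend on the data $y$. If $B\phi\ne0$, a regular crossing is therefore opaque exactly for the data in the open half-space

$$
\nu\,(Bu-y,B\phi)>0 .
$$

The penalty $\mathcal J$ enters neither this condition nor the drift equation. Tikhonov regularization of the parameters thus does not prevent capture.

**Remark 6.3 (Assumption 5.1):** The condition $\gamma>0$ says that the drift approaches $z^\circ$. The last inequality requires the sliding modes to decay quickly compared with the parameter and with their coupling to it. It is sufficient for our proof, and we do not claim that it is necessary. For a scalar ODE model, $V_0=\{0\}$ and it holds automatically.

Capture is caused by the double pole of $Sg$. The Levenberg–Marquardt direction, which belongs to the class considered in [1], removes this pole. The argument uses the tangent space of the constraint, as in gradient projection methods [13].

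**Proposition 6.1:** *Let $J$ be as in Remark 6.2, and replace $g$ by $(I+(BS)^*BS)^{-1}g$. Suppose that on $[0,T]$ the relaxation meets $\Sigma$ only at fold points with $a\ne0$ and $B\phi\ne0$. Then $F$ extends smoothly across these points, and for large $\lambda$ the solution of (2) stays within $O(\lambda^{-1})$ of the relaxation on $[0,T]$.*

**Proof:** Off $\Sigma$, the new field $F$ minimizes

$$
J'(z)(v,w)+\tfrac12|v|^2+\tfrac12\|Bw\|^2\quad\text{over }(v,w)\in\ker C'(z).
$$

At the fold points $C'(z)$ is surjective, because $a\ne0$. Its kernel is therefore an $n$-dimensional space that depends smoothly on $z$. On $\Sigma$, the kernel elements with $v=0$ are the multiples of $(0,\phi)$, so the quadratic form remains positive definite. The minimizer is thus smooth, the forcing in (2) is $O(\varepsilon^2)$, and Gronwall's inequality applies. ∎

## 7. Application

### 7.1. Model formulation

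We consider a diffusing population with a saturating birth term of Monod type and linear mortality. On a smooth, bounded, connected domain $\Omega$ with no-flux boundary conditions, let

$$
C(\theta,u)=D\Delta u+f(\theta,u),\qquad f(\theta,u)=\frac u{\theta+u}-u .
$$

The unknown is the half-saturation constant $\theta$. We take $X=C(\bar\Omega)$ and $O=\{0<\theta<1,\ \theta+u>0\}$. Let $0<\delta_1\le\delta_2\le\dots$ be the nonzero eigenvalues of $-D\Delta$, and assume $\delta_1\ge15$.

Write $\langle\cdot\rangle$ for the spatial mean. We use

$$
J=\tfrac12\langle(u-y)^2\rangle,\qquad y\in L^2(\Omega),\quad\langle y\rangle=\tfrac3{16}.
$$

The steady state $u\equiv1-\theta$ is linearly stable. By comparison with spatially constant solutions, it attracts every strictly positive state. On this branch the reduced objective function is

$$
\tfrac12\bigl(\theta-\tfrac{13}{16}\bigr)^2+\text{const}.
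$$

Its only critical point is the minimizer $\theta^*=13/16$.

### 7.2. Behaviour of the continuous analogue

**Theorem 7.1:** *In this model, let $\frac1{16}<\theta_0<\frac9{16}$, and let $u_0$ be a constant with $0<u_0<\sqrt{\theta_0}-\theta_0$.*

*(a) There are a neighbourhood $\mathcal W$ of $(\theta_0,u_0)$ in $\mathbb R\times V$ and $\lambda_0>0$ such that, for all $\lambda\ge\lambda_0$, every solution of (1) starting in $\mathcal W$ converges to*

$$
(\theta^\circ,u^\circ)=\bigl(\tfrac1{16},\tfrac3{16}\bigr),\qquad\text{where}\quad C(\theta^\circ,u^\circ)=\tfrac9{16}.
$$

*(b) If also $u_0>\frac3{16}$, the solution starting at $(\theta_0,u_0)$ converges to this point for every $\lambda>0$.*

**Proof:** (a) At a constant state, $L=D\Delta+f_u$ with $f_u=\theta/(\theta+u)^2-1$. For $\theta>1/16$ and $u>0$ we have $f_u<15\le\delta_1$. The increasing relaxation therefore first meets $\Sigma$ where $f_u=0$, that is, at

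$$
U(\theta)=s-s^2,\qquad s=\sqrt\theta .
$$

There $L=D\Delta$, $f_{uu}=-2/s$ and $C=(1-s)^2$. It follows that $\mu_u=\psi=-\frac2s\langle\cdot\rangle$, and

$$
\phi=-\frac s2,\qquad a=\frac{2(1-s)}{s^2},\qquad\nu=-\frac{2(1-s)^2}s,\qquad b=-\frac s2\Bigl(s-\frac14\Bigr)\Bigl(\frac34-s\Bigr).
$$

Since $C=\nu\phi$, these points are rest points. They are opaque for $\frac14<s<\frac34$.

The space $V_0$ consists of the functions of mean zero. For $v\in V_0$, differentiating $L\phi=\mu\phi$ gives $D\Delta(\phi_uv)=-v$. Hence

$$
\mathcal Gv=D\Delta v+|\nu|(-D\Delta)^{-1}v ,
$$

where constant terms drop out because $\mathcal Gv$ has mean zero. For $s\ge\frac14$ we have $|\nu|\le\frac92$, so the eigenvalues $-\delta_j+|\nu|/\delta_j$ are below $-14$. The semigroup is analytic. Thus the rest points are stable, and $\omega=4$ is admissible for a suitable equivalent norm. Assumption 4.1 holds with a constant sliding solution.

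At $s=\frac14$ we find

$$
a^\circ=24,\qquad\nu^\circ=-\tfrac92,\qquad\tfrac{db}{d\theta}=-\tfrac18,\qquad\gamma=\tfrac3{128}.
$$

The fields $Y$ and $Z$ preserve constant states, on which $J=\frac12(u-\frac3{16})^2+\text{const}$. Hence $k=(\phi^\circ)^2=\frac1{64}$. For the same reason $e$ is a constant function of mean zero, so $e=0$. As $2\gamma/k=3<\omega$, Assumption 5.1 holds, and Theorem 5.1(b) applies.

(b) This part is an independent, elementary computation. Spatially constant solutions satisfy

$$
\frac{d\theta}{dr}=-\bigl(u-\tfrac3{16}\bigr)S,\qquad
\frac{du}{dr}=-\bigl(u-\tfrac3{16}\bigr)S^2+\lambda f,\qquad
S=-\frac{f_\theta}\mu,\quad\mu=f_u .
$$

In the lens $\Lambda=\{\frac3{16}<u<U(\theta)\}$, the quantities $\mu$, $S$ and $f$ are positive, so $\theta$ decreases. On the lower boundary of $\Lambda$, $du/dr>0$. Near any point of the upper boundary other than the two corners, $d\mu/dr\to+\infty$, because $f_{uu}<0$. The solution can therefore leave $\Lambda$ only through the corner $(\frac1{16},\frac3{16})$.

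The residual $w=f(\theta,u)$ satisfies $dw/dr=\lambda\mu w$. In $\Lambda$ we have

$$
\mu\le K\bigl(\theta-\tfrac1{16}\bigr),\qquad\tfrac9{16}-w\ge\tfrac9{16}-(1-s)^2\ge c\bigl(\theta-\tfrac1{16}\bigr).
$$

Thus $\frac9{16}-w$ decays at most exponentially, and the corner is not reached in finite time.

The monotone functions $\theta$ and $w$ converge. Since they determine $u$ continuously on $\bar\Lambda$, so does $u$. Boundedness of $w$ gives $\int_0^\infty\mu\,dr<\infty$, so the limit lies on the upper boundary. That boundary is repelling away from the corners, and therefore the limit is $(\frac1{16},\frac3{16})$. ∎

In this example the drift equation is

$$
\frac{d\Theta}{d\tau}=-(1-s)\sqrt{\bigl(s-\tfrac14\bigr)\bigl(\tfrac34-s\bigr)},\qquad s=\sqrt\Theta .
$$

It carries the parameter away from $\theta^*$, and a larger retraction factor makes it do so sooner. The limit fits the data exactly as well as the true solution. By Theorem 5.1(a), the right-hand side of (1) also tends to zero for the solutions in part (a). A stopping rule based only on $|d\theta/dr|$ and $\|du/dr\|_X$, such as that of [2, Section 4.3], would accept this point. The residual test of [1, Section 7.2] would reject it, but would never be met.

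## 8. Conclusion and outlook

When the relaxation meets a singular Jacobian, a large retraction factor does not by itself make the continuous analogue equilibrate first. For semilinear models and nondegenerate crossings, the sign of $b\nu$ decides whether the state passes or is captured. A captured state slides on the time scale $\lambda^{-1}$. If it reaches a stable rest point, the parameters drift on the time scale $\lambda^{-1/2}$, and they can end at a phantom optimum whose basin contains a fixed open set for all large $\lambda$. Under the conditions of Proposition 6.1, the Levenberg–Marquardt direction prevents capture.

Our results concern the exact flow and not its time discretization. Convergence to a phantom optimum has been proved for one parameter only. With several parameters, Theorem 4.2 describes the drift while $b\nu$ stays positive, and the motion along $\{b=0\}$ remains open. We have also not treated degenerate crossings or uniqueness after a transparent crossing.
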